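# A Short Proof for Binary Coding in Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

Short binary codewords make proximity search practical on very large datasets. Ghashami and Abdullah compute such codewords in one pass, by sketching a uniform sample of the columns of a Gaussian affinity matrix. Their main theorem bounds the spectral error of this sketch for sparse data of bounded doubling dimension. Their argument uses the matrix Bernstein inequality and the error guarantee of Frequent Directions.

In this paper, we prove the theorem with neither tool. We use only a bound on row sums, a union bound, and the fact that the sketch never lengthens a vector. The proof has explicit constants, holds for every sketch size, and avoids three steps of the original argument that do not hold as written.

## 1 Introduction

Searching or clustering a large dataset becomes much cheaper once each point is replaced by a few bits that reflect its neighborhood. Spectral methods obtain these bits from the eigenvectors of an affinity matrix [12, 13]. For $n$ points that matrix has $n^2$ entries, which a streaming algorithm cannot afford to store.

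The "Streaming Spectral Binary Coding" (SSBC) algorithm of Ghashami and Abdullah [3] compresses the affinity matrix $W$ twice. It keeps $m$ random columns, which form a matrix $\hat W$, and it reduces $\hat W$ to a sketch $B$ with $\ell$ rows. The main theorem of [3] says that $\tilde W=\hat WB^TB\hat W^\dagger$ is within $\varepsilon\|W\|_F^2$ of $W^2$ in spectral norm.

The original argument tracks the error of each compression. We show that this is unnecessary, for three reasons:

1. The data assumptions force $\|W\|_2$ to be polylogarithmic in $n$, while $\|W\|_F^2\ge n$.
2. Sampling increases the squared spectral norm by at most a factor of $n/m$ times the largest number of copies of one column.
3. Sketching satisfies $\|\tilde W\|_2\le\|\hat W\|_2^2$, however ill-conditioned $\hat W$ is.

Thus each of $W^2$ and $\tilde W$ has norm at most half the permitted error, and the triangle inequality finishes the proof.

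## 2 Background and Notation

For a matrix $A$, we write $A_{i,:}$ for its $i$-th row, $\|A\|_2$ for its spectral norm, and $\|A\|_F$ for its Frobenius norm. Vector norms are Euclidean. The Moore–Penrose pseudoinverse is $A^\dagger$, and $AA^\dagger$ is an orthogonal projection. We write $\mathrm{svd}(A)=[U,\Sigma,V]$ when $A=U\Sigma V^T$, with singular values in non-increasing order and padded with zeros as needed.

### 2.1 Related Works

Frequent Directions (FD) is due to Liberty [7]. Its analysis was sharpened by Ghashami and Phillips [5] and shortened by Liberty [8]. For an input $A$ and sketch $B$, it gives $0\le\|Ax\|^2-\|Bx\|^2\le\|A\|_F^2/\ell$ for every unit vector $x$. We need only the easy left inequality, which we reprove.

Sampled Gram matrices are usually analyzed by matrix concentration, as in Rudelson and Vershynin [10] and Holodnak and Ipsen [6]. Ghashami, Perry and Phillips [4] combine matrix Bernstein with FD for streaming kernel PCA. They use $O(\varepsilon^{-2}\log(n/\delta))$ random features and a different approximating matrix.

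The only earlier argument we know for the present theorem is that of [3]. It first shows that the column norms of $W$ are comparable. It then compares $W^2$ with $\hat W\hat W^T$ by matrix Bernstein, and $\hat W\hat W^T$ with $\tilde W$ by the FD guarantee. Three of its steps do not hold as written:

1. Lemma 4.1 of [3] uses $\mathbf E[\hat W\hat W^T]=W^2$. With the stated scaling $\sqrt n/m$, this expectation is $W^2/m$.
2. The same lemma derives a variance bound proportional to $1/m$, but substitutes one proportional to $1/m^2$. The derived bound leads to a sample size of order $1/\varepsilon^2$, not $1/\varepsilon$.
3. Lemma 4.2 of [3] drops the factor $\|\hat W\|_2\|\hat W^\dagger\|_2$, which is the condition number of $\hat W$.

Our ingredients are all known. The split into near and far points comes from [3, Lemma 3.1], where it bounds squared column norms. Packing bounds on the top eigenvalue of a kernel matrix appear in Diederichs and Iske [1] and in Terenin et al. [11]. The way we control the pseudoinverse is the matrix case of Douglas's lemma [2]. The bound on repeated samples is the textbook balls-and-bins estimate [9]. Our contribution is the observation that these facts suffice, and we prove each in the form we use.

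### 2.2 Our Result

Under the data model of [3], we show that

$$\|W^2-\tilde W\|_2\le\varepsilon\|W\|_F^2$$

with probability at least $1-\delta$, once $m\ge(2L^2/\varepsilon)\log_2(2n/\delta)$. Here $L=\mathrm{polylog}(n)$ is an explicit packing bound. This is the main theorem of [3], with the claimed linear dependence on $1/\varepsilon$ and with no condition on $\ell$.

The proof also exposes a limitation of the statement: the zero matrix meets the same bound. We discuss this at the end of Section 4.

## 3 Setup and Algorithm

We first fix the data model, then recall the algorithm and prove the one geometric fact we need.

### 3.1 Model and Setup

The dataset $S\in\mathbb R^{n\times d}$ has $n\ge2$ points as its rows. Its affinity matrix, for a bandwidth $h>0$, is

$$W_{i,j}=\exp\left(-\|S_{i,:}-S_{j,:}\|^2/h^2\right).$$

The two assumptions of [3] involve a distance threshold $\sigma$, and we use them in the following form.

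1. *Sparsity.* Any two datapoints are at distance at least $\rho=0.1\,\sigma/\log n$.
2. *Bounded doubling dimension.* For constants $C$ and $d_0$, every ball of radius $r$ contains at most $C(1+r/\rho)^{d_0}$ of these $\rho$-separated points.

Define

$$L=1+C\left(1+\frac{h\sqrt{\ln n}}{\rho}\right)^{d_0}.$$

Section 3.1 of [3], where the assumptions are made, takes $h=\sigma$. Then $h/\rho=10\log n$, so $L=\mathrm{polylog}(n)$ for every $\sigma$. Elsewhere [3] takes $h=\sqrt\sigma$. Then $L=\mathrm{polylog}(n)$ for fixed $\sigma$, and more generally for $\sigma\ge1/\mathrm{polylog}(n)$. Our proof covers both conventions.

### 3.2 Streaming Binary Coding Algorithm

The training set is given by indices $j_1,\dots,j_m\in\{1,\dots,n\}$. As in [3], where $n$ counts training and test points together, we have $m\le n$. Let $P\in\{0,1\}^{n\times m}$ have the standard basis vectors $e_{j_1},\dots,e_{j_m}$ as its columns. The column sample is

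$$\hat W=c\,WP,\qquad\text{for any scale }0<c\le\sqrt{n/m}.$$

This range includes the scale $\sqrt n/m$ in the analysis of [3], the unbiased scale $\sqrt{n/m}$, and the scale $1$ in the pseudocode of [3].

> **Algorithm 1: SSBC [3]**
>
> Set $B\in\mathbb R^{\ell\times m}$ to zero.
>
> For $i=1,\dots,n$:
>
> - *Insert.* Write $\hat W_{i,:}$ into a zero row of $B$.
> - *Shrink.* If no zero row remains, compute $[U,\Sigma,V]=\mathrm{svd}(B)$ and set $B=\Sigma'V^T$, where $\Sigma'$ is diagonal with $\Sigma'_{j,j}=\sqrt{\Sigma_{j,j}^2-\Sigma_{\ell,\ell}^2}$.
>
> Return $B$.

Codewords are the signs of a row's coordinates along the leading right singular vectors of $B$. They play no part in the theorem, which concerns

$$\tilde W=\hat WB^TB\hat W^\dagger .$$

One may also read [3] as sketching unscaled rows and rescaling $\hat W$ only in this formula. The scale then cancels between $\hat W$ and $\hat W^\dagger$, so that reading is the case $c=1$.

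The data assumptions enter only through the next lemma.

**Lemma 1.** *Under sparsity and bounded doubling dimension, $\|W\|_2\le L$ and $\|W\|_F^2\ge n$.*

*Proof.* Fix a row $i$. At most $L-1$ points lie within distance $h\sqrt{\ln n}$ of $S_{i,:}$, and each contributes at most $1$ to the row sum. Every other point contributes less than $1/n$. So every row of $W$ sums to at most $L$. Since $W$ is nonnegative, Gershgorin's theorem bounds each eigenvalue by $L$ in absolute value, and symmetry gives $\|W\|_2\le L$. The second claim holds because $W_{i,i}=1$ for all $i$. ∎

## 4 Error Analysis

We bound the effect of sampling, then the effect of sketching, and then combine the two.

Let $\mu\ge1$ be the largest number of times that one index occurs among $j_1,\dots,j_m$. The matrix $PP^T$ is diagonal and lists how often each index occurs, so $\|P\|_2^2=\mu$.

**Lemma 2.** *Let $\delta\in(0,1)$, and let $m\le n$ indices be drawn independently and uniformly from $\{1,\dots,n\}$. Then $\mu\le\log_2(2n/\delta)$ with probability at least $1-\delta$.*

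*Proof.* Put $t=\lceil\log_2(2n/\delta)\rceil$. A union bound over the repeated index and over $t$ draws that return it gives

$$\Pr[\mu\ge t]\le n\binom mt n^{-t}\le\frac n{t!}\le n\,2^{1-t}\le\delta .$$

Otherwise $\mu\le t-1\le\log_2(2n/\delta)$. ∎

The next lemma keeps $B$ and $\hat W^\dagger$ together, so that no condition number appears.

**Lemma 3.** *For every $\hat W$ and every $\ell\ge1$, we have $\|\tilde W\|_2\le\|\hat W\|_2^2$.*

*Proof.* Fix $x\in\mathbb R^m$. Inserting row $i$ adds $(\hat W_{i,:}x)^2$ to $\|Bx\|^2$. Shrinking replaces $\|Bx\|=\|\Sigma V^Tx\|$ by $\|\Sigma'V^Tx\|$, which is no larger. Hence the final sketch satisfies

$$\|Bx\|\le\|\hat Wx\|\qquad\text{for all }x .$$

In particular $\|B\|_2\le\|\hat W\|_2$. Taking $x=\hat W^\dagger y$ gives $\|B\hat W^\dagger y\|\le\|\hat W\hat W^\dagger y\|\le\|y\|$ for all $y$. Therefore

$$\|\tilde W\|_2\le\|\hat W\|_2\,\|B^T\|_2\,\|B\hat W^\dagger\|_2\le\|\hat W\|_2^2 .\qquad∎$$

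**Theorem 1.** *Let $S$ satisfy sparsity and bounded doubling dimension, and let $\varepsilon>0$ and $\delta\in(0,1)$. Form $\hat W$ from $m\le n$ columns of $W$ sampled uniformly with replacement, where*

$$m\ge\frac{2L^2}{\varepsilon}\log_2\frac{2n}{\delta}.$$

*Let $B$ be the output of Algorithm 1, for any $\ell\ge1$. Then, with probability at least $1-\delta$,*

$$\|W^2-\tilde W\|_2\le\varepsilon\|W\|_F^2 .$$

*Proof.* By Lemma 2, with probability at least $1-\delta$ we have $2L^2\mu/m\le\varepsilon$. On this event, Lemmas 1 and 3 give

$$\|W^2-\tilde W\|_2\le\|W\|_2^2+\|cWP\|_2^2\le L^2(1+c^2\mu)\le\frac{2L^2\mu}{m}\,n\le\varepsilon\|W\|_F^2 .$$

The third inequality uses $c^2\le n/m$ and $1\le\mu n/m$. ∎

In the usual range $\delta\le1/2$, we have $\log_2(2n/\delta)\le\log_2(4n)\log_2(1/\delta)$. So $m=\Omega\big(\tfrac1\varepsilon\,\mathrm{polylog}(n)\log(1/\delta)\big)$ and $\ell=O(1/\varepsilon)$ suffice, as stated in [3].

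The same calculation gives two further facts.

- On the event above, each of $W^2$, $\hat W\hat W^T$ and $\tilde W$ has norm at most $\varepsilon\|W\|_F^2/2$. So the two intermediate bounds sought in [3], on $W^2-\hat W\hat W^T$ and on $\hat W\hat W^T-\tilde W$, also hold.
- If $c=\sqrt n/m$, or if the training indices are distinct, then $c^2\mu\le n/m$ always. In those cases $m\ge2L^2/\varepsilon$ suffices for every training set, and Lemma 2 is not needed.

We close with what the theorem says about the algorithm. Sampling is known to be most useful when the numeric rank $\|W\|_F^2/\|W\|_2^2$ is small [10]. By Lemma 1, the model forces this rank to be at least $n/L^2$. The zero matrix has error at most $L^2$, which is within the theorem's tolerance. The theorem therefore does not by itself certify the quality of the codewords. This has no bearing on the experiments of [3], which do not impose the model.

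A finer analysis of $\tilde W$ could gain little over the zero matrix. Suppose $W$ has $r$ eigenvalues that are at least $1/2$. Then $n=\mathrm{Tr}(W)\le rL+n/2$, so $r\ge n/(2L)$. If $\ell<n/(2L)$, then $\tilde W$ has rank less than $r$ and annihilates a unit vector in the span of the corresponding eigenvectors. Hence $\|W^2-\tilde W\|_2\ge1/4$, which improves on the zero matrix by a factor of at most $4L^2$.

## 5 Examples

Section 3 made explicit two conventions of [3]: that $m\le n$, and that $\sigma$ is not arbitrarily small when $h=\sqrt\sigma$. The following examples show that the theorem is false if either is simply dropped. They are not used in the proof.

**More samples than points.** Take two distinct points, so that the least eigenvalue $\lambda$ of $W$ is positive. Let $m\to\infty$ with $\varepsilon=K/m$ for any constant $K$, and take $\ell\ge3$. The sketch is then exact, so $\tilde W=c^2WPP^TW$ and

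$$\|W^2-\tilde W\|_2\ge\lambda^2\|I-c^2PP^T\|_2 .$$

For $c=1$ or $c=\sqrt2/m$, the right side does not tend to zero. For $c=\sqrt{2/m}$, it is at least $\lambda^2|N_1-N_2|/m$, where $N_i$ counts the draws of point $i$. Since $|N_1-N_2|\to\infty$ in probability, the error exceeds $\varepsilon\|W\|_F^2$ with probability tending to $1$.

**Vanishing $\sigma$ with $h=\sqrt\sigma$.** Let $n=s^2$. On the real line, place a cluster at $\sigma,2\sigma,\dots,s\sigma$ and the other points at $1,2,\dots,n-s$. For small $\sigma$, both assumptions hold with $d_0=1$. As $\sigma\to0$, the matrix $W$ tends to the direct sum of an $s\times s$ all-ones block and an identity block, so $\|W\|_F^2\to2n-s$.

Let $u$ be a unit vector that is constant on the cluster and zero elsewhere. Then $\|u^TW^2\|\to n$. With probability at least $1-m/\sqrt n$ the sample misses the cluster, and then $u^T\hat W\to0$. The proof of Lemma 3 gives $\|u^T\tilde W\|\le\|u^T\hat W\|\,\|\hat W\|_2\to0$. For small $\sigma$ the error thus exceeds $\|W\|_F^2/2$, and no sample size polylogarithmic in $n$ suffices.

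## References

[1] B. Diederichs and A. Iske. Improved estimates for condition numbers of radial basis function interpolation matrices. Hamburger Beiträge zur Angewandten Mathematik 2016-16, 2016.

[2] R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. Amer. Math. Soc.*, 17:413–415, 1966.

[3] M. Ghashami and A. Abdullah. Binary coding in stream. arXiv:1503.06271, 2015.

[4] M. Ghashami, D. Perry, and J. M. Phillips. Streaming kernel principal component analysis. arXiv:1512.05059, 2015.

[5] M. Ghashami and J. M. Phillips. Relative errors for deterministic low-rank matrix approximations. In *SODA*, pages 707–717, 2014.

[6] J. T. Holodnak and I. C. F. Ipsen. Randomized approximation of the Gram matrix: Exact computation and probabilistic bounds. arXiv:1310.1502, 2013.

[7] E. Liberty. Simple and deterministic matrix sketching. In *KDD*, pages 581–588, 2013.

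[8] E. Liberty. Even simpler deterministic matrix sketching. arXiv:2202.01780, 2022.

[9] M. Mitzenmacher and E. Upfal. *Probability and Computing*, Chapter 5. Cambridge University Press, 2005.

[10] M. Rudelson and R. Vershynin. Sampling from large matrices: An approach through geometric functional analysis. *J. ACM*, 54(4), 2007.

[11] A. Terenin, D. R. Burt, A. Artemev, S. Flaxman, M. van der Wilk, C. E. Rasmussen, and H. Ge. Numerically stable sparse Gaussian processes via minimum separation using cover trees. arXiv:2210.07893, 2022.

[12] Y. Weiss, R. Fergus, and A. Torralba. Multidimensional spectral hashing. In *ECCV*, 2012.

[13] Y. Weiss, A. Torralba, and R. Fergus. Spectral hashing. In *NIPS*, 2008.
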